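\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wh}[1]{\widehat{#1}}

\title{The Value of Control Outcomes in Tensor Completion for Causal Inference: A Minimax Rate without Rank Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much control outcomes can improve the evaluation of a policy whose adoption is confounded. We observe $K$ bounded outcomes for $N$ units over $T$ periods. The policy affects one outcome and is in force, in an arbitrary pattern, during the last $T_1\le T/2$ periods. We assume nothing about rank, smoothness, or factor strength. We assume that never-treated units can be weighted to balance the treated units, that later periods overlap with earlier ones in distribution, and that the outcome of interest is exchangeable with the control outcomes up to a constant factor. The minimax mean absolute error for the counterfactual average is then of order
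\[
\{\min(N,TK)\cdot\min(T_1,K)\}^{-1/2},
\]
with no logarithmic factors. Two successive ridge regressions attain it. The error can therefore fall like $1/K$, and it reaches the noise floor $(NT_1)^{-1/2}$ exactly when $K\gtrsim\max(T_1,N/T)$. Estimators that unfold the tensor and ignore the order of its columns lose the whole second factor. When $T_1$ and $K$ grow and $N\gg\max(T,K)$, the proposed estimator remains consistent if any one of the three assumptions fails. The assumption on outcomes alone gives a finite-sample confidence interval once $K$ exceeds a constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper asks what a control outcome is worth. Suppose some jurisdictions adopt a mandate, and we wish to know how many deaths from a disease they would have recorded without it. The panel is short, and the jurisdictions that adopted the mandate differ from the others in unobserved ways. We also observe outcomes that the mandate did not affect but that share unobserved causes with the outcome of interest. How much confounding can these outcomes remove, and how many are needed?

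Auerbach, Slawski, and Zhang \cite{ASZ} raise this problem in their study of COVID-19 mandates. They stack $K$ outcomes for $N$ units and $T$ periods in a tensor, unfold it to an $N\times TK$ matrix, and complete that matrix with a nuclear norm penalty. They argue that control outcomes make parametric assumptions less necessary and help to adjust for confounding. Their theorem addresses a narrower question. It assumes that the unfolding has low rank $r$ and that entries are missing uniformly at random. It states a bound of order $\{r/(N\wedge TK)\}^{1/2}$, up to a logarithm, for the error over the whole tensor.

We study the counterfactual average itself, under confounded adoption and without a restriction on rank. Let $T_1\le T/2$ be the number of periods in which the policy may be in force. For bounded outcomes, and under one comparability assumption for each mode of the tensor, we show that the best possible mean absolute error is of order
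\begin{equation}\label{eq:rate}
\rho=\frac{1}{\sqrt{N\wedge TK}}\cdot\frac{1}{\sqrt{T_1\wedge K}} .
\end{equation}
The first factor is the rate of \cite{ASZ} with the rank removed. The second is a further gain that unfolding discards.

The reason for the product is that a tensor can be completed twice. Replace the treated units by a synthetic control and record the discrepancy in every period and for every outcome. The discrepancies have size $(N\wedge TK)^{-1/2}$. They form a new panel, with outcomes in the role of units, whose missing entries are precisely the errors of the first imputation. Completing this panel removes all but a fraction $(T_1\wedge K)^{-1/2}$ of the error. The difficulty is that the discrepancies are fitted values. They depend on each other, and some may be far larger than their typical size.

The argument proceeds as follows. Section \ref{sec:main} reviews earlier work, defines the estimator, and gives the minimax rate and a confidence interval. Section \ref{sec:reeval} derives the number of control outcomes required, the cost of unfolding, and lower bounds in a nonparametric factor model. Section \ref{sec:discussion} discusses the limits of the results. All proofs are in the Appendix.

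\section{Tensor Completion without a Rank Assumption}
\label{sec:main}

Synthetic controls \cite{ADH} and matrix completion \cite{ABDIK} are usually justified by a linear factor model, and so are their extensions to several outcomes \cite{mRSC,ASZ,Tian}. Sun, Ben-Michael, and Feller \cite{SBF} show that sharing weights across outcomes improves bias bounds by a factor $K^{-1/2}$ when the factors are common and strong. The sharpest tensor result we know is due to Bordino, Berrett, and Klopp \cite{BBK}. They estimate bilinear forms of one layer of a low-rank Tucker2 tensor under staggered adoption, with Gaussian noise and a signal-to-noise condition. Their mean squared error falls like $1/K$ until it meets a floor, and they give a local minimax lower bound that matches up to ranks and logarithms. These results require the latent structure to be simple and strong enough to be recovered.

A second line of work relaxes the linear model for a single outcome. Athey and Imbens \cite{AI} prove identification in a smooth nonparametric factor model with latent overlap. Deaner, Hsiang, and Zeleneev \cite{DHZ} obtain $\sqrt N$-inference in such a model from a long pre-treatment history. Arkhangelsky and Hirshberg \cite{AH} study balancing weights under selection on unobservables and note that additional variables can help. Chen \cite{Chen} derives model-free guarantees for synthetic controls from online learning. None of these papers gives a minimax rate in $K$.

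Our estimator follows unit weights by time weights, an idea we take from synthetic difference-in-differences \cite{SDID}. There the time weights are fitted across control units. Here they are fitted across control outcomes, to the residuals of the first step. The synthetic triple difference of \cite{Zhuang} instead takes an unweighted difference along the third mode.

\subsection{Comparable units, periods, and outcomes take the place of low rank}
\label{subsec:setup}

Let $\Y=(Y_{itk})$ be the random $N\times T\times K$ tensor of outcomes in the absence of treatment. Write $Y_t\in\R^{N\times K}$ for the slice of period $t$ and $Y_{tk}\in\R^N$ for its $k$th column. Let $W=(W_{it})$ be the binary treatment matrix, with columns $W_t$. No unit is treated in the first $T_0=T-T_1$ periods. Afterwards, adoption may be staggered and may be reversed. Throughout,
\[
T_0\ge2,\qquad 1\le T_1\le T_0,
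\]
and the index $s$ ranges over $T_0+1,\dots,T$.

Treatment affects only the outcome of interest, whose label is $J\in\{1,\dots,K\}$. We observe $W$, $J$, and all of $\Y$ except the entries $Y_{isJ}$ with $W_{is}=1$. In their place we observe treated outcomes, which are unrestricted. The target is the counterfactual average
\[
\mu=\frac{1}{NT_1}\sum_{s}\ip{W_s}{Y_{sJ}} .
\]
If a share $p>0$ of the $NT_1$ later cells is treated, an estimate $\wh\mu$ yields an estimate of the average effect on the treated with error $|\wh\mu-\mu|/p$. The two problems are thus equivalent when $p$ is bounded away from zero.

Let $\mathcal U\subseteq\R^N$ be the space of vectors supported on the never-treated units, and fix $\kappa\ge1$. We use four assumptions.

\medskip\noindent
{\bfseries (A1)}. $|Y_{itk}|\le1$ for all $i,t,k$.

\medskip\noindent
{\bfseries (A2)}. For each $s$ there is a random vector $u_s\in\mathcal U$ such that
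\[
\E\norm{u_s}^2\le\kappa N,\qquad \frac1{TK}\sum_{t,k}\E\ip{W_s-u_s}{Y_{tk}}^2\le\kappa N .
\]

\noindent
{\bfseries (A3)}. There are a $\sigma$-field $\mathcal G\supseteq\sigma(W)$ and a $\mathcal G$-measurable probability distribution $Q$ such that the conditional law $P_t$ of $Y_t$ given $\mathcal G,Y_1,\dots,Y_{t-1}$ satisfies
\[
P_t\le\kappa Q\quad\text{for all }t,\qquad P_t\ge Q/\kappa\quad\text{for }t\le T_0 .
\]

\noindent
{\bfseries (A4)}. $\Prob(J=k\mid\Y,W)\le\kappa/K$ for every $k$.

\medskip
Assumption {\bfseries (A2)} says that some unknown synthetic control fits as well as inverse propensity weighting would. It follows from latent overlap. Suppose that, given $\Y$ and any latent variables, the treatment paths are independent across units. Let $\pi_i$ be the conditional probability that unit $i$ is never treated, and suppose
\begin{equation}\label{eq:overlap}
\frac1N\sum_i\E[1/\pi_i]\le\kappa .
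\end{equation}
Let $p_{is}$ be the conditional probability that $W_{is}=1$, and give a never-treated unit the weight $u_{is}=p_{is}/\pi_i$. The variables $W_{is}-u_{is}$ are then conditionally independent across $i$, with mean zero and variance $p_{is}+p_{is}^2/\pi_i\le1/\pi_i$. The second moment of $u_{is}$ obeys the same bound, and {\bfseries (A2)} follows under {\bfseries (A1)}.

Assumption {\bfseries (A3)} is overlap in time. The $\sigma$-field $\mathcal G$ holds the permanent traits of the units and outcomes. Common shocks may be serially dependent, and their distribution may shift by an unknown amount when the policy begins. They may not take values that were impossible before.

Assumption {\bfseries (A4)} says that the outcome of interest could not be picked out from the untreated tensor and the treatment matrix. It holds with $\kappa=1$ when the outcomes are exchangeable given $W$ and are labeled at random. It also holds when the error is averaged over the choice of outcome, as it is in the loss of \cite{ASZ}. Some such link is needed, since otherwise every control outcome could be identically zero.

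\subsection{Two ridge regressions impute the counterfactual average}
\label{subsec:estimator}

Let $a=\lfloor T_0/2\rfloor$ and $b=\lceil K/3\rceil$. Split the $K-1$ control outcomes uniformly at random into sets $\mathcal C_1,\mathcal C_2,\mathcal C_3$ with $|\mathcal C_1|=|\mathcal C_2|=b-1$. Draw $m$ uniformly from $\{0,\dots,a-1\}$.

The first step weights units. For a period $s$, an outcome $k\notin\mathcal C_1$, and a slice $y$ with columns $y_1,\dots,y_K$, let $\wh u_{sk}(y)$ minimize
\begin{equation}\label{eq:step1}
\sum_{t\le m}\ \sum_{l\in\mathcal C_1\cup\{k\}}\ip{W_s-u}{Y_{tl}}^2+\sum_{l\in\mathcal C_1}\ip{W_s-u}{y_l}^2+N\norm u^2
\end{equation}
over $u\in\mathcal U$. The weights are fitted to early periods, including those of outcome $k$, and to the other outcomes in the slice at hand. Define the discrepancy $e_{sk}(y)=\ip{W_s-\wh u_{sk}(y)}{y_k}/N$, and put
\[
z_k=\frac1{T_1}\sum_s e_{sk}(Y_s),\qquad \phi_k=\big(e_{sk}(Y_t)\big)_{s>T_0,\ a<t\le T_0}.
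\]
All of these are observed except $z_J$, which is the error of the first imputation:
\[
\mu=\widetilde\mu+z_J,\qquad \widetilde\mu=\frac1{NT_1}\sum_s\ip{\wh u_{sJ}(Y_s)}{Y_{sJ}} .
\]

The second step predicts $z_J$ from $\phi_J$. For $k\notin\mathcal C_1\cup\mathcal C_2$, put
\[
h=\frac1{T_1}+\frac1b,\qquad \lambda=h\sum_{l\in\mathcal C_2\cup\{k\}}\norm{\phi_l}^2,\qquad \omega_l=\frac{\lambda}{\lambda+\norm{\phi_l}^2},
\]
and let $\wh\theta_k$ minimize
\begin{equation}\label{eq:step2}
\sum_{l\in\mathcal C_2}\omega_l\big(z_l-\ip\theta{\phi_l}\big)^2+\lambda\norm\theta^2 .
\end{equation}
If $\lambda=0$, set $\omega_l=1$ and $\wh\theta_k=0$. The penalty scales with the discrepancies, which makes the gain from this step multiplicative. The weights $\omega_l$ limit the influence of outcomes whose discrepancies are unusually large. The estimator is
\[
\wh\mu=\widetilde\mu+\ip{\wh\theta_J}{\phi_J}.
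\]
With $R_k=z_k-\ip{\wh\theta_k}{\phi_k}$, its error is $\mu-\wh\mu=R_J$. It is computed by solving linear systems, and it does not use $\kappa$.

\subsection{The minimax error is the product of two rates}
\label{subsec:rate}

From here on, $C$ denotes a constant that depends only on $\kappa$, and $c$ a positive absolute constant. Expectations include the random split and $m$.

\begin{theorem}\label{thm:minimax}
Let $\kappa\ge3$, and let $\rho$ be given by \eqref{eq:rate}. For all $N,K\ge1$, $T_0\ge2$, and $1\le T_1\le T_0$,
\[
\frac{\rho}{3}\ \le\ \inf_{\check\mu}\ \sup\ \E|\check\mu-\mu|\ \le\ C\rho ,
\]
where the infimum is over all estimators and the supremum is over all distributions satisfying {\bfseries (A1)} through {\bfseries (A4)}. The estimator $\wh\mu$ attains the upper bound.
\end{theorem}

The lower bound comes from a tensor whose unfolding is a rank-one matrix plus independent bounded noise. When $N\ge TK$, this example also satisfies latent overlap \eqref{eq:overlap}. Hence a bound on the rank of the unfolding, without a bound on the strength of the factors, would not improve the rate.

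The upper bound is one case of a more general inequality. Measure the quality of the best synthetic control by
\[
V=\frac{1}{N^2TK}\max_s\ \E\min_{u\in\mathcal U}\Big\{\sum_{t,k}\ip{W_s-u}{Y_{tk}}^2+N\norm u^2\Big\}.
\]
Under {\bfseries (A1)}, the choice $u=0$ gives $V\le1$. Under {\bfseries (A2)}, $V\le\kappa/N+\kappa/(TK)$.

\begin{theorem}\label{thm:oracle}
Assume {\bfseries (A1)}.
\begin{enumerate}
\item[(a)] Under {\bfseries (A3)} and {\bfseries (A4)}, $\E|\wh\mu-\mu|\le C\sqrt{V/(T_1\wedge K)}$.
\item[(b)] Under {\bfseries (A4)}, $\E|\wh\mu-\mu|\le C\sqrt{TV}$.
\item[(c)] Under {\bfseries (A3)}, for any nonrandom $J$, $\E|\wh\mu-\mu|\le C\sqrt{KV}$.
\end{enumerate}
\end{theorem}

Table \ref{tab:rates} lists the consequences. If $T_1$ and $K$ tend to infinity and $N/(T\vee K)\to\infty$, every entry tends to zero. The same estimator is then consistent when any one mode lacks comparability, and the researcher need not know which. This robustness concerns assumptions about the three modes of the data. That of \cite{TROP} concerns three components of an estimator for a single outcome.

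\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Assumptions besides {\bfseries (A1)} & What may fail & Order of the error bound\\
\midrule
{\bfseries (A2)}, {\bfseries (A3)}, {\bfseries (A4)} & nothing & $\{(N\wedge TK)(T_1\wedge K)\}^{-1/2}$\\
{\bfseries (A3)}, {\bfseries (A4)} & comparability of units & $(T_1\wedge K)^{-1/2}$\\
{\bfseries (A2)}, {\bfseries (A4)} & comparability of periods & $(1/K+T/N)^{1/2}$\\
{\bfseries (A2)}, {\bfseries (A3)}, $J$ fixed & comparability of outcomes & $(1/T+K/N)^{1/2}$\\
\bottomrule
\end{tabular}
\caption{One estimator is valid under any two of the three comparability assumptions.}
\label{tab:rates}
\end{table}

The third row covers two situations that motivate \cite{ASZ}. The treated periods may be without precedent, as in a pandemic. Adoption may also respond to unobserved shocks that vary by both unit and period, provided these shocks do not single out the outcome of interest.

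\subsection{Held-out control outcomes give a finite-sample confidence interval}
\label{subsec:inference}

The outcomes in $\mathcal C_3$ have not been used so far. Their errors $R_k$ are observed, so they can serve as placebos. This is split conformal prediction \cite{VGS} across outcomes; see \cite{CWZ} for conformal inference across periods and \cite{Schuemie} for calibration by negative controls.

\begin{theorem}\label{thm:interval}
Let $0<\alpha<1$ and $K\ge3\kappa/\alpha$. Put $j=\lfloor\alpha(|\mathcal C_3|+1)/\kappa\rfloor$, and let $q$ be the $j$th largest of the values $|R_k|$, $k\in\mathcal C_3$. Under {\bfseries (A4)} alone, $\Prob(|\wh\mu-\mu|\le q)\ge1-\alpha$. Under {\bfseries (A1)} through {\bfseries (A4)}, $\E q\le C\rho/\alpha$.
\end{theorem}

The interval accounts for bias as well as noise. At a fixed level, its expected width is of no larger order than the minimax error.

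\section{A Reevaluation of the Benefit of Control Outcomes}
\label{sec:reeval}

We now use Theorem \ref{thm:minimax} to answer three questions. Subsection \ref{subsec:howmany} finds how many outcomes are needed. Subsection \ref{subsec:unfolding} asks whether it is enough to unfold the tensor. Subsection \ref{subsec:latent} asks whether a conventional latent variable model would allow a faster rate.

\subsection{The noise floor is reached exactly when $K$ is at least of order $T_1\vee(N/T)$}
\label{subsec:howmany}

Suppose treatment is assigned by a fair coin and the entries of $\Y$ are independent random signs. The missing entries are then unpredictable, and every estimator has error at least $c(NT_1)^{-1/2}$. We call this the noise floor. The ratio of $\rho$ to $(NT_1)^{-1/2}$ is
\[
\Big(1\vee\frac{N}{TK}\Big)^{1/2}\Big(1\vee\frac{T_1}{K}\Big)^{1/2}.
\]
Under {\bfseries (A1)} through {\bfseries (A4)}, confounding therefore costs only a constant factor if and only if $K\gtrsim T_1\vee(N/T)$.

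There are three stages. While $K\le T_1\wedge(N/T)$, the minimax error is of order $1/(K\sqrt T)$, so that doubling the number of outcomes halves $\rho$. Between $T_1\wedge(N/T)$ and $T_1\vee(N/T)$, it falls like $K^{-1/2}$. After that, its order does not change. For example, let $T_1\asymp T\asymp\sqrt N$. A single outcome allows an error of order $N^{-1/4}$, whereas $\sqrt N$ outcomes allow $N^{-3/4}$.

\subsection{Unfolding the tensor forfeits the second factor}
\label{subsec:unfolding}

Call an estimator an \emph{unfolding estimator} if it depends only on $W$, on what is observed in the $T_1$ columns $(s,J)$, and on the unordered collection of the other $TK-T_1$ columns. The nuclear norm of a matrix does not depend on the order of its columns. The estimator of \cite{ASZ} without covariates is therefore of this type, for any tuning and tie-breaking rule that ignores that order.

\begin{theorem}\label{thm:unfolding}
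Let $K\ge2$ and $\kappa\ge3$. There is a distribution satisfying {\bfseries (A1)} through {\bfseries (A4)} under which every unfolding estimator $\check\mu$ has
\[
\E|\check\mu-\mu|\ge\frac{1}{8\sqrt{N\wedge TK}} .
\]
If $N\ge TK$, this distribution also satisfies \eqref{eq:overlap}.
\end{theorem}

Unfolding thus loses a factor of order $\sqrt{T_1\wedge K}$ for the counterfactual average. It does so even when $N\ge TK$, the regime in which \cite{ASZ} drop the other two modes.

\subsection{In short panels a nonparametric factor model gains at most a logarithm}
\label{subsec:latent}

Consider the three-way version of the model of \cite{AI},
\begin{equation}\label{eq:latent}
Y_{itk}=f(\alpha_i,\beta_t,\gamma_k,\epsilon_{itk}),
\end{equation}
where $f$ is an unknown measurable function with $|f|\le1$. The pairs formed by $\alpha_i$ and the treatment path of unit $i$ are i.i.d., and so are the $\gamma_k$ and the $\epsilon_{itk}$. The $\beta_t$ are independent. These four families and the uniform label $J$ are mutually independent. Given $\alpha_i$, unit $i$ is never treated with probability at least $1/\kappa$. The $\beta_t$ with $t\le T_0$ share one law, and each later $\beta_s$ has a density at most $\kappa$ with respect to it.

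This model satisfies {\bfseries (A1)} through {\bfseries (A4)}. Indeed \eqref{eq:overlap} holds, and in {\bfseries (A3)} we may let $\mathcal G$ be generated by $W$, the $\alpha_i$, and the $\gamma_k$. So $\wh\mu$ has error at most $C\rho$, whatever the dimension of the latent variables and however rough $f$ is.

\begin{theorem}\label{thm:latent}
For $\kappa\ge3$, the minimax mean absolute error over model \eqref{eq:latent} is at least
\[
c\left\{\frac1{\sqrt{NT_1}}+\frac1{\sqrt{TKT_1}}+\frac1{K\sqrt{T\log T}}\right\}.
\]
It is therefore of order $\rho$ if $K\ge T_1$, and it lies between $c\rho/\sqrt{\log T}$ and $C\rho$ if $N\ge TK$.
\end{theorem}

If $T\le\sqrt N$, one of these two cases holds for every $K$.

\section{Discussion}
\label{sec:discussion}

We have shown that, under {\bfseries (A1)} through {\bfseries (A4)}, control outcomes help twice. They multiply the number of columns on which a synthetic control is fitted, and they reveal how the errors of that control carry over into the treated periods. Theorem \ref{thm:minimax} shows that the two gains multiply and that no estimator can do better in order of magnitude. This supports the thesis of \cite{ASZ} that control outcomes can stand in for parametric assumptions, although attaining the full gain takes a different estimator.

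The assumptions have real content. If adoption is tailored to the outcome of interest in a way that no control outcome shares, {\bfseries (A4)} fails, and our bound shows no gain from $K$. Trends and serially dependent idiosyncratic errors will generally violate {\bfseries (A3)}, leaving the third row of Table \ref{tab:rates}. A policy that responds directly to recent idiosyncratic movements of the outcome of interest may violate both.

Several questions remain. In the smaller model \eqref{eq:latent}, we have not closed the factor $\sqrt{\log T}$, and we have not determined the rate when $N<TK$ and $K<T_1$. When only a few units are treated, Theorem \ref{thm:oracle} still applies through $V$, but we have no matching lower bound. Finally, the constants are not optimized, and we have not evaluated the estimator on data. In practice one would average $\wh\mu$ over many random splits, which by Jensen's inequality preserves every bound in Theorem \ref{thm:oracle}.

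\begin{thebibliography}{99}

\bibitem{ASZ} J.~Auerbach, M.~Slawski, and S.~Zhang. Tensor completion for causal inference with multivariate longitudinal data: A reevaluation of COVID-19 mandates. arXiv:2203.04689, 2022.

\bibitem{ADH} A.~Abadie, A.~Diamond, and J.~Hainmueller. Synthetic control methods for comparative case studies. {\em Journal of the American Statistical Association}, 105:493--505, 2010.

\bibitem{ABDIK} S.~Athey, M.~Bayati, N.~Doudchenko, G.~Imbens, and K.~Khosravi. Matrix completion methods for causal panel data models. {\em Journal of the American Statistical Association}, 116:1716--1730, 2021.

\bibitem{mRSC} M.~Amjad, V.~Misra, D.~Shah, and D.~Shen. mRSC: Multi-dimensional robust synthetic control. {\em Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 3(2), 2019.

\bibitem{Tian} W.~Tian, S.~Lee, and V.~Panchenko. Synthetic controls with multiple outcomes. arXiv:2304.02272, 2023.

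\bibitem{SBF} L.~Sun, E.~Ben-Michael, and A.~Feller. Using multiple outcomes to improve the synthetic control method. arXiv:2311.16260, version of 2025.

\bibitem{BBK} A.~Bordino, T.~B. Berrett, and O.~Klopp. Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330, 2026.

\bibitem{AI} S.~Athey and G.~Imbens. Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873, 2025.

\bibitem{DHZ} B.~Deaner, C.-W. Hsiang, and A.~Zeleneev. Simple specification-free causal inference in large panels. arXiv:2503.20769, version of 2026.

\bibitem{AH} D.~Arkhangelsky and D.~Hirshberg. Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575, 2023.

\bibitem{Chen} J.~Chen. Synthetic control as online linear regression. {\em Econometrica}, 91:465--491, 2023.

\bibitem{SDID} D.~Arkhangelsky, S.~Athey, D.~A. Hirshberg, G.~W. Imbens, and S.~Wager. Synthetic difference-in-differences. {\em American Economic Review}, 111:4088--4118, 2021.

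\bibitem{Zhuang} C.~C. Zhuang. A way to synthetic triple difference. arXiv:2409.12353, 2024.

\bibitem{TROP} S.~Athey, G.~Imbens, Z.~Qu, and D.~Viviano. Triply robust panel estimators. arXiv:2508.21536, 2025.

\bibitem{VGS} V.~Vovk, A.~Gammerman, and G.~Shafer. {\em Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem{CWZ} V.~Chernozhukov, K.~W\"uthrich, and Y.~Zhu. An exact and robust conformal inference method for counterfactual and synthetic controls. {\em Journal of the American Statistical Association}, 116:1849--1864, 2021.

\bibitem{Schuemie} M.~J. Schuemie, P.~B. Ryan, W.~DuMouchel, M.~A. Suchard, and D.~Madigan. Interpreting observational studies: Why empirical calibration is needed to correct $p$-values. {\em Statistics in Medicine}, 33:209--218, 2014.

\bibitem{Zhang} T.~Zhang. Leave-one-out bounds for kernel methods. {\em Neural Computation}, 15:1397--1437, 2003.

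\bibitem{CCG} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. On the generalization ability of on-line learning algorithms. {\em IEEE Transactions on Information Theory}, 50:2050--2057, 2004.

\bibitem{Nummelin} E.~Nummelin. A splitting technique for Harris recurrent Markov chains. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 43:309--318, 1978.

\bibitem{LT} M.~Ledoux and M.~Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.

\bibitem{Szarek} S.~J. Szarek. On the best constants in the Khinchin inequality. {\em Studia Mathematica}, 58:197--208, 1976.

\bibitem{WY} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\em The Annals of Statistics}, 47:857--883, 2019.

\bibitem{ZBHK} Z.~Zeng, S.~Balakrishnan, Y.~Han, and E.~H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

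\end{thebibliography}

\section*{Appendix}
\appendix

\section{Proof of Theorems \ref{thm:oracle} and \ref{thm:interval}}
\label{app:upper}

The upper bound in Theorem \ref{thm:minimax} follows from Theorem \ref{thm:oracle}(a), since {\bfseries (A2)} gives $V\le2\kappa/(N\wedge TK)$. The proof has four parts: I) the size of the discrepancies, II) a deterministic bound for the second step, III) the existence of good time weights, and IV) averaging over the outcome of interest. We borrow leave-one-out stability \cite{Zhang}, the online-to-batch argument \cite{CCG}, and the splitting of a minorized law \cite{Nummelin}.

Write $n=T_0-a$. We have $a\ge T/6$, $n\ge T_1/2$, and $b-1\le K/3\le b$. The following lemma is standard.

\begin{lemma}\label{lem:loo}
Let $\theta$ minimize $\sum_l(d_l-\ip\theta{x_l})^2+\lambda\norm\theta^2$, where $\lambda>0$, and let $\theta_{-k}$ be the minimizer with term $k$ removed. If $\norm{x_k}^2\le\lambda$, then $|d_k-\ip{\theta_{-k}}{x_k}|\le2|d_k-\ip\theta{x_k}|$.
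\end{lemma}

\noindent\emph{Proof.} Put $H=\lambda I+\sum_{l\ne k}x_lx_l^\top$ and $r=d_k-\ip\theta{x_k}$. The normal equations give $H(\theta-\theta_{-k})=rx_k$. Hence $d_k-\ip{\theta_{-k}}{x_k}=r(1+x_k^\top H^{-1}x_k)$, and $0\le x_k^\top H^{-1}x_k\le1$. \hfill$\square$

\medskip\noindent
{\bfseries Part I: The size of the discrepancies}\\
Fix $s$ and a set $B$ of $b$ outcomes. For a list $S$ of slices, define
\[
F(S)=\min_{u\in\mathcal U}\Big\{\sum_{y\in S}\sum_{l\in B}\ip{W_s-u}{y_l}^2+N\norm u^2\Big\}.
\]
Then $F(\emptyset)=0$, the function $F$ is nondecreasing in $S$, and $\E F(Y_1,\dots,Y_T)\le N^2TKV$. For $k\in B$, let $e^B_{sk}$ be the discrepancy computed with $\mathcal C_1=B\setminus\{k\}$.

Let $y$ have entries in $[-1,1]$, and let $\bar u$ attain $F(Y_1,\dots,Y_m,y)$. Problem \eqref{eq:step1} is this ridge regression with the single term for $y_k$ removed. The regressor in that term is the projection of $y_k$ on $\mathcal U$, whose squared norm is at most $N$. Lemma \ref{lem:loo} therefore gives
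\begin{equation}\label{eq:increment}
N^2\sum_{k\in B}e^B_{sk}(y)^2\le4\sum_{k\in B}\ip{W_s-\bar u}{y_k}^2\le4\{F(Y_1,\dots,Y_m,y)-F(Y_1,\dots,Y_m)\}.
\end{equation}
The last inequality holds because the remaining terms of the objective at $\bar u$ sum to at least $F(Y_1,\dots,Y_m)$. Taking $y=Y_s$ yields
\begin{equation}\label{eq:crude}
\sum_{k\in B}\E\,e^B_{sk}(Y_s)^2\le4TKV .
\end{equation}

Under {\bfseries (A3)}, integrate \eqref{eq:increment} against $Q\le\kappa P_{m+1}$ and take expectations. For fixed $m$, the right side is at most $4\kappa\E\{F(Y_1,\dots,Y_{m+1})-F(Y_1,\dots,Y_m)\}$. The average over $m$ telescopes, so
\begin{equation}\label{eq:fine}
\sum_{k\in B}\E\int(e^B_{sk})^2\,dQ\le\frac{4\kappa\,\E F(Y_1,\dots,Y_a)}{aN^2}\le24\kappa KV .
\end{equation}

\medskip\noindent
{\bfseries Part II: A deterministic bound for the second step}\\
Fix $m$, $\mathcal C_1$, and a set $\mathcal L$ of $b$ outcomes disjoint from $\mathcal C_1$. For $k\in\mathcal L$, let $R^{\mathcal L}_k$ be the error computed with $\mathcal C_2=\mathcal L\setminus\{k\}$. The penalty $\lambda$ and the weights $\omega_l$ are the same for all these $k$. Define
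\[
G=\min_\theta\Big\{\sum_{l\in\mathcal L}(z_l-\ip\theta{\phi_l})^2+\lambda\norm\theta^2\Big\}.
\]
Apply Lemma \ref{lem:loo} to the pairs $(\sqrt{\omega_l}\,\phi_l,\sqrt{\omega_l}\,z_l)$, noting that $\omega_l\norm{\phi_l}^2\le\lambda$. Since $\omega_l\le1$, the minimum of the weighted objective is at most $G$. Thus $\sum_k\omega_k(R^{\mathcal L}_k)^2\le4G$. Moreover, $\sum_k1/\omega_k\le b+1/h\le2b$ and $\max_k1/\omega_k\le1+1/h$. With the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:second}
\frac1b\sum_{k\in\mathcal L}|R^{\mathcal L}_k|\le\sqrt{8G/b},\qquad \max_{k\in\mathcal L}|R^{\mathcal L}_k|\le\sqrt{4(1+1/h)G}.
\end{equation}
If $\lambda=0$, then every $\phi_l$ vanishes and $G=\sum_k(R_k^{\mathcal L})^2$, so \eqref{eq:second} holds as well.

\medskip\noindent
{\bfseries Part III: The existence of good time weights}\\
Assume {\bfseries (A3)} and keep $m,\mathcal C_1,\mathcal L$ fixed. Let $\E_a$ denote expectation given $\mathcal G,Y_1,\dots,Y_a$. Under this conditioning, $e_s=(e_{sk})_{k\in\mathcal L}$ is a fixed bounded function of a slice. Put
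\[
\sigma_s^2=\int\norm{e_s}^2\,dQ,\qquad \sigma^2=\frac1{T_1}\sum_s\sigma_s^2 .
\]
We claim that
\begin{equation}\label{eq:G}
\E_aG\le67\kappa^5h\sigma^2 .
\end{equation}

Write $z=(z_k)_{k\in\mathcal L}$, $\bar e_s=\int e_s\,dP_s$, and $\bar z=T_1^{-1}\sum_s\bar e_s$. The vectors $e_s(Y_s)-\bar e_s$ are martingale differences, and $P_s\le\kappa Q$. Hence
\begin{equation}\label{eq:mart}
\E_a\norm{z-\bar z}^2\le\kappa\sigma^2/T_1 .
\end{equation}

Next we approximate $\bar e_s$ by a bounded combination of pre-treatment discrepancies. For $a<t\le T_0$, let $r_t\le1$ be the density of $Q/\kappa$ with respect to $P_t$. Using independent uniform variables, set $\xi_t=1$ with probability $r_t(Y_t)$ and $\xi_t=0$ otherwise. Given the past, the event $\{\xi_t=1,\ Y_t\in A\}$ has probability $Q(A)/\kappa$. For each $s$, the vectors $X_{st}=\kappa\xi_te_s(Y_t)$ are therefore conditionally i.i.d.\ in $t$, with
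\[
\E_a|\ip x{X_{st}}|=\int|\ip x{e_s}|\,dQ,\qquad \E_a\norm{X_{st}}^2=\kappa\sigma_s^2 .
\]
Define
\[
H_s=\sup_{\norm x\le1}\Big|\int|\ip x{e_s}|\,dQ-\frac1n\sum_t|\ip x{X_{st}}|\Big| .
\]
Let $\varepsilon_t$ be independent random signs. Symmetrization bounds the $L^2$ norm of $H_s$ by twice that of $\sup_x\big|n^{-1}\sum_t\varepsilon_t|\ip x{X_{st}}|\big|$. The contraction inequality \cite[Theorem 4.12]{LT} states that applying a 1-Lipschitz function vanishing at zero to each term at most doubles the $L^2$ norm of such a supremum. Applied to the absolute value, it gives
\begin{equation}\label{eq:H}
\E_aH_s^2\le16\,\E_a\Big\lVert\frac1n\sum_t\varepsilon_tX_{st}\Big\rVert^2=\frac{16\kappa\sigma_s^2}{n}.
\end{equation}

The convex set $\{\kappa n^{-1}\sum_tc_tX_{st}:|c_t|\le1\}$ has support function $\kappa n^{-1}\sum_t|\ip x{X_{st}}|$. Since $\ip x{\bar e_s}\le\kappa\int|\ip x{e_s}|\,dQ$, the distance from $\bar e_s$ to this set is
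\[
\sup_{\norm x\le1}\Big\{\ip x{\bar e_s}-\frac\kappa n\sum_t|\ip x{X_{st}}|\Big\}\le\kappa H_s .
\]
This holds for every realization, so it does not matter that $P_s$ depends on earlier periods. Let $c_{st}$ be the coefficients of a nearest point, and put $\theta^*_{st}=\kappa^2\xi_tc_{st}/(nT_1)$. Then $\norm{\theta^*}^2\le\kappa^4/(nT_1)$, and evaluating the objective at $\theta^*$ gives
\[
G\le2\norm{z-\bar z}^2+\frac{2\kappa^2}{T_1}\sum_sH_s^2+\frac{\kappa^4\lambda}{nT_1}.
\]
Finally, $\E_a\lambda=h\sum_{s,t}\E_a\norm{e_s(Y_t)}^2\le h\kappa nT_1\sigma^2$. Together with \eqref{eq:mart} and \eqref{eq:H}, this shows $\E_aG\le(2\kappa/T_1+32\kappa^3/n+\kappa^5h)\sigma^2$, which implies \eqref{eq:G}.

\medskip\noindent
{\bfseries Part IV: Averaging over the outcome of interest}\\
Consider a nonnegative function of $\Y$, $W$, $J$, the split, and $m$. Under {\bfseries (A4)}, its expectation is at most $\kappa$ times its expectation when $J$ is uniform and independent of $\Y$, $W$, and $\mathcal G$. For (a), (b), and Theorem \ref{thm:interval} we may thus take $J$ to be of this kind, at the cost of a factor $\kappa$. Then $J$ is uniform on $\mathcal L=\mathcal C_2\cup\{J\}$ given $\mathcal C_1$ and $\mathcal L$. By \eqref{eq:second},
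\[
\E|R_J|\le\sqrt{8\,\E G/b}.
\]
Likewise, $J$ is uniform on $B=\mathcal C_1\cup\{J\}$ given $B$.

For (a), these two symmetries and \eqref{eq:fine} give $\E\sigma_s^2=b\,\E\int e_{sJ}^2\,dQ\le24\kappa KV$. By \eqref{eq:G}, $\E G/b\le ChV$, and $h\le4/(T_1\wedge K)$.

For (b), the choice $\theta=0$ gives $G\le\norm z^2\le T_1^{-1}\sum_s\norm{e_s(Y_s)}^2$. The same symmetries and \eqref{eq:crude} give $\E G\le4TKV$, so $\E G/b\le12TV$.

For (c), $J$ is fixed. Its own contribution to $\E\sigma_s^2$ is at most $24\kappa KV$ by \eqref{eq:fine}. A uniformly chosen $k\in\mathcal C_2$ is uniform on $\mathcal C_1\cup\{k\}$ given that set, so the outcomes in $\mathcal C_2$ contribute at most $24\kappa KV(b-1)/b$ in total. The second bound in \eqref{eq:second}, with \eqref{eq:G} and $h\le2$, gives $\E R_J^2\le C(1+h)\E\sigma^2\le CKV$. This proves Theorem \ref{thm:oracle}.

For Theorem \ref{thm:interval}, let $\mathcal S=\mathcal C_3\cup\{J\}$. Since $|\mathcal S|>K/3$, we have $1\le j\le|\mathcal C_3|$. Condition on $\Y,W,\mathcal C_1,\mathcal C_2,m$. The numbers $|R_k|$, $k\in\mathcal S$, are then fixed, and $J$ is uniform on $\mathcal S$. At most $j$ of them exceed the $j$th largest of the others. The probability that $|R_J|>q$ is therefore at most $j/|\mathcal S|\le\alpha/\kappa$. Also $q\le j^{-1}\sum_{k\in\mathcal S}|R_k|$ and $j\ge\alpha|\mathcal S|/(2\kappa)$, so $\E q\le(2\kappa/\alpha)\E|R_J|$. Restoring the factor $\kappa$ proves both claims. \hfill$\square$

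\section{Proof of the Lower Bounds in Theorems \ref{thm:minimax} and \ref{thm:unfolding}}
\label{app:lower}

In this appendix and the next, $D_1,\dots,D_N$ are independent fair coins with values in $\{0,1\}$, and $W_{is}=D_i$. The label $J$ is uniform and independent of everything else, and all treated outcomes are zero. We set $\sign0=0$ and use three facts.

\begin{itemize}
\item[(F1)] For independent random signs, $\E|\sum_lx_l\varepsilon_l|\ge\norm x/\sqrt2$ \cite{Szarek}.
\item[(F2)] For $v\in\{\pm1\}^d$, the function $x\mapsto1+\sign\ip vx$ is a density with respect to the uniform law on $\{\pm1\}^d$. By symmetry its mean is $\eta_dv$, where $\eta_d=\E|\varepsilon_1+\dots+\varepsilon_d|/d\ge(2d)^{-1/2}$.
\item[(F3)] Suppose $\mu=\mu'+\mu''$, and a measure-preserving map fixes the data and $\mu'$ but reverses the sign of $\mu''$. Then every estimator has $\E|\check\mu-\mu|\ge\E|\mu''|$, by the triangle inequality.
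\end{itemize}

\noindent
{\bfseries Part I: A weak factor}\\
Put $\delta=(N\wedge TK)^{-1/2}$. Let $g=(g_{tk})$ be a random matrix of signs, independent of $D$ and $J$. Given these variables, let the $Y_{itk}$ be independent signs with means $\delta D_ig_{tk}$. The unfolding of the mean has rank at most one, and {\bfseries (A1)} and {\bfseries (A4)} hold.

We check {\bfseries (A2)} with $\kappa=3$. If $N<TK$, take $u_s=0$ and note that $\E\ip D{Y_{tk}}^2\le N+N^2\delta^2=2N$. If $N\ge TK$, condition on $\Y$ and $g$. The $D_i$ are then independent, and
\[
1/\pi_i=1+\prod_{t,k}(1+\delta g_{tk}Y_{itk}).
\]
The product has mean $1$ given $D_i=0$ and mean $(1+\delta^2)^{TK}\le e$ given $D_i=1$. So $\E[1/\pi_i]\le(3+e)/2<3$, which is \eqref{eq:overlap}.

\medskip\noindent
{\bfseries Part II: All estimators}\\
Draw $v$ uniformly from $\{\pm1\}^K$. Given $v$, let the rows $g_t$ be independent. They are uniform for $t\le T_0$ and have density $1+\sign\ip v{g_t}$ afterwards. Then {\bfseries (A3)} holds with $\mathcal G=\sigma(D,v)$ and $\kappa=2$, where $Q$ is the conditional law of $Y_1$.

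Reverse the signs of $v_J$, of every $g_{sJ}$ with $s>T_0$, and of every missing entry. This preserves the joint law, because it leaves unchanged each $\ip v{g_s}$ and each product $D_ig_{tk}Y_{itk}$. It fixes the data and reverses $\mu$. By (F3) and Jensen's inequality,
\[
\E|\check\mu-\mu|\ge\E|\mu|\ge\frac{\delta}{2T_1}\E|S|,\qquad S=\sum_sv_Jg_{sJ}.
\]
The terms of $S$ are i.i.d.\ signs with mean $\eta_K$, so $\E|S|\ge T_1(2K)^{-1/2}$. We also have $\E|S|\ge\sqrt{T_1/2}$. This is clear if $\eta_K=1$. Otherwise, the likelihood ratio of $|S|=r$ relative to fair signs is proportional to $\cosh(r\operatorname{artanh}\eta_K)$. It increases with $r$, so $\E|S|$ is at least its value for fair signs, and (F1) applies. Thus $\E|\check\mu-\mu|\ge\rho/(2\sqrt2)\ge\rho/3$, which completes the proof of Theorem \ref{thm:minimax}.

\medskip\noindent
{\bfseries Part III: Unfolding estimators}\\
Now let $v_1,\dots,v_K$ be independent and uniform on $[-1,1]$. Given $v$, let the $g_{tk}$ be independent signs with means $v_k$. The slices are i.i.d.\ given $(D,v)$, so {\bfseries (A3)} holds.

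Condition on $D$ and $J$, and put $d=\delta N^{-1}\sum_iD_i$. Given $v_J$, the missing entries are independent of the data, and $\mu$ has mean $dv_J$. Hence $\E|\check\mu-\mu|\ge\E|\check\mu-dv_J|$.

Let $Z$ count the columns with $g_{tk}=1$, excluding the columns $(s,J)$. Given $Z$, the law of the input to an unfolding estimator does not depend on $v_J$. Fix one control outcome. Its contribution to $Z$ is binomial with a uniform success probability, so it is uniform on $\{0,\dots,T\}$. It is independent of the other contributions, and shifting it by $r$ changes its law by at most $r/(T+1)$ in total variation.

For $x\in[-1,0]$, couple the cases $v_J=x$ and $v_J=x+1$ monotonically. The contribution of outcome $J$ then differs by $T_0/2$ on average. The two laws of $Z$ are therefore within total variation distance $1/2$, and the same is true of the input to $\check\mu$. Since $|\check\mu-dx|+|\check\mu-d(x+1)|\ge d$, the average of the two risks is at least $d/4$. Averaging over $x$ and $D$ gives $\delta/8$, which proves Theorem \ref{thm:unfolding}. \hfill$\square$

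\section{Proof of Theorem \ref{thm:latent}}
\label{app:latent}

It suffices to obtain each of the three terms separately. For the first, let $Y_{itk}=\epsilon_{itk}$ be independent random signs and apply (F3) and (F1). For the other two, we bound the average risk under a prior on model \eqref{eq:latent}.

\medskip\noindent
{\bfseries Part I: A model with finitely many types}\\
Let $K'=2K+1$, and let the $\gamma_k$ be uniform on $\{1,\dots,K'\}$. Let the $\beta_t$ take values in a finite set $\mathcal P$, and let $g$ be a table of signs indexed by $\mathcal P\times\{1,\dots,K'\}$. The trait $\alpha_i$ is another such table. It is uniform if $D_i=0$ and has density $1+\sign\ip g{\alpha_i}$ if $D_i=1$. Put $Y_{itk}=\alpha_i(\beta_t,\gamma_k)$. For each $g$ we have $\Prob(D_i=0\mid\alpha_i)\ge1/3$. By (F2),
\begin{equation}\label{eq:mean}
\E[\mu\mid g,\beta,\gamma,J]=\frac{\eta}{2T_1}\sum_sg(\beta_s,\gamma_J),\qquad \eta=\eta_{|\mathcal P|K'}\ge(2|\mathcal P|K')^{-1/2}.
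\end{equation}

Let $A$ be the event that $\gamma_J$ differs from all other $\gamma_k$. Then $\Prob(A)\ge1/2$. Call a cell $(x,\gamma_J)$ of the table \emph{hidden} if the type $x$ does not occur in the first $T_0$ periods. To \emph{reverse} a cell is to change its sign in $g$ and in $\alpha_i$ for every treated $i$. This preserves each $\ip g{\alpha_i}$ with $D_i=1$, so it carries the law of the units under the old table to their law under the new one. On $A$, reversing hidden cells leaves the data unchanged.

\medskip\noindent
{\bfseries Part II: The second term}\\
Let $|\mathcal P|=2T$, let every $\beta_t$ be uniform, and draw $g$ uniformly. On $A$, let $\mu''$ be the part of $\mu$ that comes from hidden cells, and off $A$ let $\mu''=0$. Reversing all hidden cells on $A$ preserves the joint law, so (F3) applies.

Let $U$ be the number of periods $s$ whose cell $(\beta_s,\gamma_J)$ is hidden. Then $U\le T_1$ and $\E U\ge T_1/2$, so $\E\sqrt U\ge\sqrt{T_1}/2$. By Jensen's inequality, the calculation in \eqref{eq:mean}, and (F1),
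\[
\E|\mu''|\ge\Prob(A)\,\frac{\eta}{2T_1}\,\E\sqrt{U/2}\ge\frac{c}{\sqrt{TKT_1}} .
\]

\noindent
{\bfseries Part III: The third term}\\
The second term dominates the third, up to a constant, if $K>T$ or if $T$ is bounded. So assume that $K\le T$ and that $T$ is large. We use moment matching as in \cite{WY}; see \cite{ZBHK} for its use with discrete confounders.

Let $M=\lceil4\log_2T\rceil$ and $\Lambda=M/(4e)$. By the extremal property of Chebyshev polynomials, a polynomial $P$ of degree at most $M$ satisfies
\[
|P(0)|\le\Big(\frac{M+1}{M-1}\Big)^M\sup_{[M^{-2},1]}|P|\le9\sup_{[M^{-2},1]}|P| .
\]
The Hahn--Banach and Riesz theorems give a signed measure $\nu$ on $[M^{-2},1]$ with total variation at most $9$ and $\int P\,d\nu=P(0)$ for all such $P$. Draw $x$ from the law proportional to $|\nu|(dx)/x$, and let $\chi=\pm1$ be the value of $d\nu/d|\nu|$ at $x$. Then
\begin{equation}\label{eq:moments}
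\E[\chi x]\ge\E[x]/9,\qquad \E[\chi x^r]=0\quad\text{for }2\le r\le M+1 .
\end{equation}

Take $L=\lceil4T/(\Lambda\E x)\rceil$ independent copies $(x_j,\chi_j)$. Since $\E x\ge M^{-2}$, we have $L=O(T\log T)$. Independently, draw $v,g_1,\dots,g_L$ uniformly from $\{\pm1\}^{K'}$. The period types are the pairs $(j,\sigma)$ with $j\le L$ and $\sigma=\pm1$, and row $(j,\sigma)$ of the table is $\sigma g_j$. In each period, the label $j$ is drawn with probability proportional to $x_j$. Before treatment, $\sigma$ is a fair sign. Afterwards, $\sigma=\chi_j\sign\ip v{g_j}$, which is nonzero because $K'$ is odd. The later law has density at most $2$ with respect to the earlier one.

We first show that $\mu$ is correlated with $v(\gamma_J)$. By \eqref{eq:mean} and (F2),
\[
\E[v(\gamma_J)\mu;A]=\Prob(A)\,\frac{\eta\,\eta_{K'}}2\ \E\frac{\sum_j\chi_jx_j}{\sum_jx_j}.
\]
Both sums have variance at most $L\E x$, and $L\E x\ge4T/\Lambda\to\infty$. The ratio is bounded by one. By Chebyshev's inequality and \eqref{eq:moments}, its expectation is at least $1/10$ for large $T$. Hence
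\begin{equation}\label{eq:signal}
\E[v(\gamma_J)\mu;A]\ge\frac{c}{K\sqrt{T\log T}} .
\end{equation}

We next show that no estimator has such a correlation. Extend the labels $j$ of the periods to an infinite i.i.d.\ sequence, and keep the first $n^*$ terms, where $n^*$ is Poisson with mean $\Lambda\sum_jx_j$. Chernoff bounds for $\sum_jx_j$ and for $n^*$ give $\Prob(n^*<T)=O(T^{-3})$. Let $n_j$ be the number of times label $j$ is kept. The triples $(x_j,\chi_j,n_j)$ are i.i.d., and $n_j$ is Poisson with mean $\Lambda x_j$ given $x_j$. Given the counts, the order of the labels is uniform and independent of the $\chi_j$. Expanding $e^{-\Lambda x}$ and using \eqref{eq:moments},
\[
\sum_{r\ge2}\big|\E[\chi_1;n_1=r]\big|=\sum_{r\ge2}\Big|\sum_{l\ge0}\frac{(-1)^l\Lambda^{r+l}}{r!\,l!}\E[\chi x^{r+l}]\Big|\le\E[x]\sum_{d\ge M+2}\frac{(2\Lambda)^d}{d!}\le2^{-M}\E[x].
\]
Given the counts, we can therefore replace the $\chi_j$ with $n_j\ge2$ by independent fair signs, under a coupling that changes any of them with overall probability at most $2^{-M}L\E x=O(T^{-3})$.

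In this modified model, apply the following map on $A\cap\{n^*\ge T\}$. Change the sign of $v(\gamma_J)$. For each $j$ with $n_j=1$ that occurs in a period $s\in\{T_0+1,\dots,T\}$, reverse the two cells $((j,\pm1),\gamma_J)$. These cells are hidden, and $\ip v{g_j}$ is unchanged. For each $j$ with $n_j\ge2$, change $\chi_j$ as needed to keep $\chi_j\sign\ip v{g_j}$ fixed. The map preserves the modified law, the $\beta_t$, and the data. In the modified model, $v(\gamma_J)\check\mu$ thus has mean zero on this event.

Since $|\mu|\le1$, we may assume $|\check\mu|\le1$. In the original model it follows that $|\E[v(\gamma_J)\check\mu;A]|=O(T^{-3})$. With \eqref{eq:signal},
\[
\E|\check\mu-\mu|\ge\E[v(\gamma_J)(\mu-\check\mu);A]\ge\frac{c}{K\sqrt{T\log T}}-O(T^{-3}).
\]
The last term is negligible because $K\le T$. This proves Theorem \ref{thm:latent}. \hfill$\square$

\end{document}
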